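\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\al}{\underline\alpha}
\newcommand{\au}{\overline\alpha}
\newcommand{\Bi}{\mathsf B}
\newcommand{\Va}{\mathsf V}
\newcommand{\Eal}{E_{\mathrm{al}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title[Optimal inference for Hadamard self-similarity]{Hadamard self-similarity:\\ optimal estimation of the Hurst matrix\\ and an optimal test for fractal connectivity}
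\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each auto- and cross-spectrum of a Hadamard fractional Brownian motion (HfBm) has its own scaling exponent. Suppose that the coherence of two components behaves like $\rho|x|^\delta$ at low frequencies, and that the power laws hold up to a relative error $O(|x|^\varpi)$. The central limit theorem of Wendt, Didier, Combrexelle and Abry uses a continuous path and gives an error for the cross-exponent of larger order than $n^{-(\varpi-\delta)/(1+2\varpi)}$. We show that the minimax rate is $(n\rho^2)^{-\varpi/(1+2\varpi+2\delta)}$. It is attained from $n$ discrete observations, without knowledge of $\rho$ or $\delta$, by jointly asymptotically normal estimators, as soon as $n\rho^2\to\infty$. In any dimension, we then find the exact local asymptotic minimax tail probability for every linear functional of the Hurst matrix, and construct confidence intervals that come arbitrarily close to it. The exact constant shows that sampling can lose information even though it leaves the rate unchanged, and that pairwise estimation can be arbitrarily inefficient. Finally, we determine the asymptotic maximin power of tests for fractal connectivity.
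\end{abstract}

\maketitle

\section{Introduction}

\subsection{Multivariate scaling}

A single power law suffices to describe the spectrum of a scalar scale-free signal. An $m$-variate signal has $m(m+1)/2$ auto- and cross-spectra, and there is no reason for $m$ exponents to govern all of them. With applications such as brain dynamics in mind, Wendt, Didier, Combrexelle and Abry \cite{WDCA} introduced Hadamard fractional Brownian motion (HfBm). It is a Gaussian process with stationary increments whose spectral density satisfies
\[
f_{pq}(x)=\rho_{pq}\sigma_p\sigma_q|x|^{1-\alpha_{pq}}\{1+O(|x|^\varpi)\},\qquad x\to0,\quad p,q=1,\dots,m.
\]
The exponents $\alpha_{pq}$ lie in an interval $[\al,\au]\subset(0,2)$, and $(\alpha_{pq}/2)$ is the Hurst matrix.

\subsection{Fractal connectivity}

The coherence of components $p$ and $q$ behaves like
\begin{equation}\label{e:R}
R_{pq}(x):=\rho_{pq}|x|^{\delta_{pq}},\qquad \delta_{pq}:=\frac{\alpha_{pp}+\alpha_{qq}}2-\alpha_{pq}\ge0 .
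\end{equation}
The pair is \emph{fractally connected} \cite{ABMB} if $\delta_{pq}=0$. When $\delta_{pq}>0$, the coherence fades at exactly those frequencies where the power law becomes accurate. The best scale at which to estimate $\alpha_{pq}$ therefore depends on $\alpha_{pq}$ itself, and varies from one entry to another.

\subsection{Estimation of cross-scaling exponents}

The main theorem of \cite[Section 3.3]{WDCA} concerns a wavelet log-regression computed from the path on $[0,n]$. All entries share a scale $a(n)$ such that
\[
a(n)^{2(\au-\al)+1}/n+n/a(n)^{1+2\varpi}\to0 .
\]
For fixed $\rho_{pq}\ne0$, the errors divided by $a(n)^{\delta_{pq}+1/2}/\sqrt n$ are jointly asymptotically normal. This normalization is always of larger order than
\begin{equation}\label{e:old}
n^{-(\varpi-\delta_{pq})/(1+2\varpi)} .
\end{equation}
Discrete observations are left as an open problem in \cite[Section 4.1]{WDCA}, and the power of the accompanying test is studied by simulation.

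The closest other work is that of Sela and Hurvich \cite{SH} on power laws in coherency. They prove that the averaged periodogram estimator of \cite{Rob} is consistent for the cross-exponent if enough frequencies are used, and they obtain rates and a central limit theorem for a Taylor approximation of it. Related estimators are compared numerically in \cite{Kri}. In the theory of multivariate local Whittle and wavelet Whittle estimators \cite{AG,BKP,Gan}, the cross-exponent is the average of the two auto-exponents. A departure from connectivity is then expressed by a vanishing long-run covariance, and $\delta_{pq}$ is not estimated. For one component, the minimax rate is $n^{-\varpi/(1+2\varpi)}$ \cite{GRS,MRT}. For cross-exponents, we know of no earlier lower bound, rate-optimal choice of scale from the data, or optimality result for tests.

\subsection{Goals, contributions and outline}

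We work in a class that contains every HfBm of \cite{WDCA} (Section~\ref{s:model}), and treat both continuous and discrete observations. There are four results.

First, we construct estimators that choose their own scales and are jointly asymptotically normal at the rate
\begin{equation}\label{e:new}
(n\rho_{pq}^2)^{-\varpi/(1+2\varpi+2\delta_{pq})}
\end{equation}
(Theorem~\ref{t:clt}). This holds along any sequence of models with $n\rho_{pq}^2\to\infty$. The standardized bias is bounded, and it can be removed at the price of an arbitrarily slowly growing factor. The rate \eqref{e:new} is polynomially faster than \eqref{e:old} whenever $\delta_{pq}>0$. For $\varpi=2$ and $\delta_{pq}=1$, it replaces $n^{-1/5}$ by $n^{-2/7}$.

Second, no estimator improves on \eqref{e:new}, even from a continuous path, and the condition $n\rho_{pq}^2\to\infty$ is necessary for uniform consistency (Theorem~\ref{t:lower}).

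Third, we obtain the exact local minimax tail probability for any linear functional of the Hurst matrix, together with matching confidence intervals (Theorem~\ref{t:exact}).

Fourth, we find the largest power that a test for fractal connectivity can guarantee against local alternatives, and give tests that approach it (Theorem~\ref{t:test}).

Several ideas come from earlier work. The exponent in \eqref{e:new} is the one suggested by balancing the bias and variance bounds in the proofs of \cite{WDCA} when $\delta_{pq}$ is known. Our first estimator is a ratio of averaged periodograms, as in \cite{Rob,SH}, with a signed kernel to reduce bias, as in \cite{RH}. Perturbing an exponent near the origin to get a lower bound is the method of \cite{HW,GRS}. The duality between linear estimators and hardest pairs of alternatives is taken from Donoho \cite{Don}; see Armstrong and Koles\'ar \cite{AK} for its use in one-sided inference. The proofs are collected in the Appendix.

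\section{Hadamard fractional Brownian motion}\label{s:model}

Fix $m\ge2$ and constants
\[
0<\al<\au<2,\qquad 0<\varpi<3+\al,\qquad L>0,\qquad 0<\varepsilon<1,\qquad M\ge2 .
\]

\begin{definition}
The class $\F$ consists of the even, measurable functions $f$, with values in the real positive semidefinite $m\times m$ matrices, of the form
\[
f_{pq}(x)=\sigma_{pq}|x|^{1-\alpha_{pq}}g_{pq}(x),\qquad \sigma_{pq}=\rho_{pq}\sigma_p\sigma_q .
\]
Here $\sigma_p>0$, $|\rho_{pq}|\le1=\rho_{pp}$, $\alpha_{pq}\in[\al,\au]$, $\delta_{pq}\ge0$, and
\begin{gather}
|g_{pq}(x)-1|\le L|x|^\varpi\quad\text{for }|x|\le\varepsilon,\label{e:g1}\\
|g_{pq}|\le M\text{ on }\R,\qquad g_{pq}\text{ is }C^2\text{ with }|g'_{pq}|,|g''_{pq}|\le M\text{ on }\{|x|\ge\pi\}.\label{e:g2}
\end{gather}
The parameter of $f$ is $\theta=(\alpha_{pq},\sigma_{pq})_{p,q}$. Under $P_f$, the process $B$ is centered, Gaussian and continuous, with
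\[
\E B(s)B(t)^*=\int_\R\frac{(e^{isx}-1)(e^{-itx}-1)}{x^2}f(x)\,dx .
\]
\end{definition}

\begin{remark}
The definition in \cite{WDCA} also requires $\au<\varpi\le2+\al$ and bounds on two derivatives of $g_{pq}$ on the whole line. Each process considered there thus belongs to a class $\F$ with the same $\varpi$. The densities in our lower bounds have $g_{pq}\in C^\infty(\R)$ and $|g_{pq}^{(l)}(x)|\le C|x|^{\varpi-l}$ for $l=1,2$ and $|x|\le\varepsilon$, with $C$ independent of $n$. So those bounds do not rely on the enlargement of the class.
\end{remark}

We consider two observation schemes:
\begin{center}
(C)\quad $B(t)$, $0\le t\le n$;\qquad\qquad (D)\quad $B(1),\dots,B(n)$.
\end{center}
All statements apply to both. Integrals in the variable $u$ run over $(0,\infty)$, and $\Phi$ is the standard normal distribution function. For bounded matrices $\Sigma_n$, we call a sequence of vectors \emph{asymptotically $\mathcal N(0,\Sigma_n)$} if it converges in law to $\mathcal N(0,\Sigma)$ along every subsequence on which $\Sigma_n\to\Sigma$.

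\section{Periodogram-based analysis of HfBm}\label{s:est}

\subsection{Multivariate periodogram}

In scheme (C), let $Z(x)=\int_0^ne^{-itx}dB(t)$, defined by integration by parts, and let $\mathsf s(x)=1$. In scheme (D), let $Z(x)=\sum_{t=1}^ne^{-itx}\{B(t)-B(t-1)\}$ and $\mathsf s(x)=x^2/\{4\sin^2(x/2)\}$. The periodogram and its standardized version are
\[
I(x)=\frac{\mathsf s(x)}{2\pi n}\operatorname{Re}Z(x)Z(x)^*,\qquad X(x)=\Lambda(x)^{-1}I(x)\Lambda(x)^{-1},
\]
where $\Lambda(x)=\diag(\sigma_p|x|^{(1-\alpha_{pp})/2})$. The fluctuations at frequencies of order $b$ are measured by
\[
\xi^b_{pq}(k)=\sqrt{nb}\int k(u)\{X_{pq}(bu)-\E X_{pq}(bu)\}\,du .
\]
The bandwidth $b$ plays the role of $1/a(n)$. In the next proposition, the error in the mean is proportional to $\sigma_{pq}$, which will allow for weak correlations. The supremum in part (ii) will allow for random kernels and bandwidths.

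\begin{proposition}\label{p:per}
Let $J\subset(0,\infty)$ be a compact interval, and let all kernels be supported in $J$. There are $C,b_0>0$ such that (i) and (ii) hold for all $f\in\F$ and $1/n\le b\le b_0$.
\begin{itemize}
\item[(i)] There are numbers $A_{pq}=A_{pq}(f)\in[-C,C]$, equal to zero in scheme (C), such that for $k\in C^2$,
\[
\Big|\frac{\int k(u)\,\E I_{pq}(bu)\,du}{\sigma_{pq}b^{1-\alpha_{pq}}}-\int k(u)u^{1-\alpha_{pq}}g_{pq}(bu)\,du-A_{pq}b^{1+\alpha_{pq}}\!\int k(u)u^2du\Big|
\]
is at most $C\|k\|_{C^2}\{b^{3+\al}+(nb)^{-1}\}$, provided that $\sigma_{pq}\neq0$.
\item[(ii)] $\E\sup_{\|k\|_{C^1}\le1}\xi^b_{pq}(k)^2\le C$.
\item[(iii)] Fix finitely many pairs $(p_i,q_i)$. Let $f\in\F$, $b_i$ and $k_i$ depend on $n$, with $b_i\to0$, $nb_i\to\infty$ and $\|k_i\|_{C^1}=O(1)$. Then $(\xi^{b_i}_{p_iq_i}(k_i))_i$ is asymptotically $\mathcal N(0,\Sigma_n)$, where
\begin{equation}\label{e:Sigma}
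(\Sigma_n)_{ij}=\frac{\pi}{\sqrt{b_ib_j}}\int_0^\infty k_i\Big(\frac x{b_i}\Big)k_j\Big(\frac x{b_j}\Big)\big(R_{p_ip_j}R_{q_iq_j}+R_{p_iq_j}R_{q_ip_j}\big)(x)\,dx .
\end{equation}
\end{itemize}
\end{proposition}

\subsection{Estimation of the scaling exponents}

\subsubsection{Definition of the estimators}

Fix a nonnegative, nonzero $\varphi\in C_c^\infty(1,2)$, and put
\[
\psi(u)=u^{-2}\varphi'(u),\qquad \mu(a)=\int\psi(u)u^{1-a}du=(1+a)\int\varphi(u)u^{-2-a}du .
\]
Then $\mu>0$ on $[0,2]$. Also $\int\psi(u)u^2du=0$, which cancels the aliasing term $A_{pq}$. Let
\[
S_{pq}(b)=\int\psi(u)I_{pq}(bu)\,du .
\]
Choose $\lambda_n\in(0,1]$. Write $\nu_*=\max_{[0,2]}\mu/\min_{[0,2]}\mu$ and $\underline b=\{\lambda_n^2/(\nu_*^2n)\}^{1/(1+2\varpi)}$. The bandwidth for the entry $(p,q)$ is the lowest frequency at which the empirical coherence reaches a moving threshold:
\begin{equation}\label{e:bhat}
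\hat b_{pq}=\inf\big\{b\in[\underline b,1]:\ nb^{1+2\varpi}S_{pq}(b)^2\ge\lambda_n^2|S_{pp}(b)S_{qq}(b)|\big\},\qquad\inf\emptyset:=1 .
\end{equation}
The estimators are
\begin{equation}\label{e:ahat}
\hat\alpha_{pq}=1-\log_2\Big|\frac{S_{pq}(\hat b_{pq})}{S_{pq}(\hat b_{pq}/2)}\Big|,\qquad
\hat\sigma_{pq}=\frac{S_{pq}(\hat b_{pq})}{\mu(\hat\alpha_{pq})\,\hat b_{pq}^{\,1-\hat\alpha_{pq}}} .
\end{equation}
The only feature of the model that they use is $\varpi$. Here and below, a statistic is set to zero when it is undefined. In all our results this event has vanishing probability.

\subsubsection{Asymptotic distribution}

For $\rho_{pq}\ne0$, let
\begin{gather*}
\nu_{pq}=\frac{\mu(\alpha_{pq})}{\sqrt{\mu(\alpha_{pp})\mu(\alpha_{qq})}},\qquad
b_{pq}=\Big(\frac{\lambda_n^2}{n\nu_{pq}^2\rho_{pq}^2}\Big)^{1/(1+2\varpi+2\delta_{pq})},\qquad r_{pq}=\frac{b_{pq}^\varpi}{\lambda_n},\\
v_{pq}(u)=\frac{\psi(u)u^{1-\alpha_{pq}}}{\mu(\alpha_{pq})},\qquad w_{pq}(u)=\frac{2v_{pq}(2u)-v_{pq}(u)}{\log2},
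\end{gather*}
and $k_{pq}(u)=\sgn(\rho_{pq})\nu_{pq}w_{pq}(u)u^{-\delta_{pq}}$.

\begin{theorem}\label{t:clt}
Let $f\in\F$ depend arbitrarily on $n$. Let $\mathcal E$ be a set of pairs $(p,q)$ for which $\rho_{pq}\ne0$ and $r_{pq}\to0$. Then $\hat b_{pq}/b_{pq}\to1$ in probability for $(p,q)\in\mathcal E$, and
\[
\Big(\frac{\hat\alpha_{pq}-\alpha_{pq}}{r_{pq}}-\beta_{pq}\Big)_{(p,q)\in\mathcal E}\quad\text{is asymptotically }\mathcal N(0,\Sigma_n).
\]
Here $\Sigma_n$ is given by \eqref{e:Sigma} with the kernels $k_{pq}$ and the bandwidths $b_{pq}$, and the $\beta_{pq}$ are deterministic, with $|\beta_{pq}|\le\lambda_nL\int|w_{pq}(u)|u^\varpi du$.
\end{theorem}

\begin{remark}
If $\lambda_n=1$, the hypothesis $r_{pq}\to0$ means $n\rho_{pq}^2\to\infty$, and $r_{pq}$ has the order \eqref{e:new}. If $\lambda_n\to0$, the bias $\beta_{pq}$ vanishes, and the order of $r_{pq}$ increases by a factor of at most $1/\lambda_n$.
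\end{remark}

\begin{remark}
The estimators can be studentized. The rate is consistently estimated by $\hat b_{pq}^\varpi/\lambda_n$. The diagonal entry of $\Sigma_n$ is
\[
\pi\Big(1+\frac{\lambda_n^2}{n\nu_{pq}^2b_{pq}^{1+2\varpi}}\Big)\int k_{pq}^2\,du+o(1).
\]
It is bounded away from zero, and it is consistently estimated by substituting $\hat b_{pq}$, $\hat\alpha_{pq}$, $\hat\alpha_{pp}$ and $\hat\alpha_{qq}$, since $r_{pp}=r_{qq}=O(r_{pq})$.
\end{remark}

\subsubsection{Optimality of the rate}

The following bound holds for every sample size.

\begin{theorem}\label{t:lower}
For each $\eta>0$ there is $c>0$ with the following property. Let $n\ge1$, and let $\theta$ satisfy $\al+\eta\le\alpha_{pq}\le\au$, $\delta_{pq}\ge0$, $\rho_{12}\ne0$ and $\max_p\sum_{q\ne p}|\rho_{pq}|\le1-\eta$. There are $f^0,f^1\in\F$, the first with parameter $\theta$, that have the same value of
\[
\mathsf r=\min\big\{1,(n\rho_{12}^2)^{-\varpi/(1+2\varpi+2\delta_{12})}\big\}
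\]
and satisfy, for every estimator $T$,
\[
\max_{i=0,1}P_{f^i}\big(|T-\alpha_{12}(f^i)|\ge c\,\mathsf r\big)\ge1/4 .
\]
\end{theorem}

When $m=2$, the condition on the correlations is just $0<|\rho_{12}|\le1-\eta$. The next section does not require diagonal dominance.

\section{Confidence intervals}\label{s:ci}

Fix a nonzero symmetric matrix $(\ell_{pq})$ and consider $\ell(\alpha)=\sum_{p,q}\ell_{pq}\alpha_{pq}$. This covers the individual exponents, their differences and the parameters $\delta_{pq}$. Sums and sets of indices below refer to ordered pairs.

\subsection{The efficiency constant}

Let $R(x)$ be the matrix with entries \eqref{e:R}, and let $R=R(0)$ be its limit at the origin.

\begin{definition}
A parameter $\theta$ is \emph{regular} if $\al<\alpha_{pq}<\au$ and $\delta_{pq}\ge0$ for all $p,q$, if $0<|\rho_{pq}|<1$ for $p\ne q$, and if $R(x)$ is positive definite for $0\le x\le\varepsilon$. In scheme (D), we also require $1+\alpha_{pq}\ne\varpi$ for all $p,q$.
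\end{definition}

Positive definiteness is automatic when $m=2$. For a regular $\theta$, put
\[
d=\max\{\delta_{pq}:\ell_{pq}\ne0\},\qquad\gamma=\frac{2\varpi}{1+2\varpi+2d},\qquad r_n=n^{-\gamma/2}.
\]
Let $E_-$, $E_0$ and $E_+$ be the sets of pairs with $\delta_{pq}<d$, $\delta_{pq}=d$ and $\delta_{pq}>d$, respectively. Let $\Eal=\{(p,q):1+\alpha_{pq}<\varpi\}$ in scheme (D), and $\Eal=\emptyset$ in scheme (C).

Denote by $\K$ the set of symmetric matrix functions $K$, with entries in $C_c^\infty(0,\infty)$, such that $K_{pq}=0$ on $E_-$ and, for $(p,q)\notin E_-$,
\begin{equation}\label{e:mom}
\begin{gathered}
\int K_{pq}u^{\delta_{pq}}du=0,\qquad-\rho_{pq}\int K_{pq}u^{\delta_{pq}}\log u\,du=\ell_{pq},\\
\int K_{pq}u^{\delta_{pq}+1+\alpha_{pq}}du=0\quad\text{if }(p,q)\in\Eal .
\end{gathered}
\end{equation}
The maximal bias and the variance of such a kernel are
\begin{equation}\label{e:BV}
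\Bi(K)=L\sum_{E_0}|\rho_{pq}|\int|K_{pq}|u^{d+\varpi}du,\qquad\Va(K)=2\pi\int\tr\{(K(u)R)^2\}\,du .
\end{equation}
The \emph{efficiency constant} is the value of the convex program
\[
\kappa=\inf_{K\in\K}\{\Bi(K)+\Va(K)^{1/2}\}.
\]

\subsection{Construction of the intervals}

Compute \eqref{e:ahat} with $\lambda_n=1$, and obtain $\hat\delta_{pq}$, $\hat\rho_{pq}$, $\hat d$, $\hat E_{\mathrm{al}}$, $\hat\Lambda$ and $\hat X=\hat\Lambda^{-1}I\hat\Lambda^{-1}$ by substitution. Let $\hat E_0$ contain the pairs with $|\hat\delta_{pq}-\hat d|\le1/\log n$. Assign the other pairs to $\hat E_-$ or $\hat E_+$ according to the sign of $\hat\delta_{pq}-\hat d$. Put
\[
\hat R_{pq}=\hat\rho_{pq}1\{|\hat\delta_{pq}|\le1/\log n\},\qquad\hat b=n^{-1/(1+2\varpi+2\hat d)} .
\]
Inserting these estimates in \eqref{e:mom} and \eqref{e:BV} defines $\hat\K$, $\hat\Bi$ and $\hat\Va$.

Choose $\varphi_j\in C_c^\infty(0,\infty)$ equal to $1$ on $[1/j,j]$, and let $\mathcal V_N$ be spanned by the functions $u^i\varphi_j(u)$ with $0\le i\le N$ and $2\le j\le N$. Given $z>0$, let $\hat K$ minimize $\hat\Bi+z\hat\Va^{1/2}$ over the kernels in $\hat\K$ with entries in $\mathcal V_N$. This is a finite-dimensional convex problem. The interval is $\hat\ell\pm\hat h$, where
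\begin{equation}\label{e:onestep}
\hat\ell=\ell(\hat\alpha)+\hat b^{-\hat d}\int\tr\{\hat K(u)\hat X(\hat bu)\}\,du,\qquad
\hat h=\{\hat\Bi(\hat K)+z\hat\Va(\hat K)^{1/2}\}\,\hat b^\varpi .
\end{equation}
Thus $\hat\ell$ is a one-step correction of $\ell(\hat\alpha)$, in the manner of Le Cam.

\subsection{Exact minimax risk}

Let $\F_n(\theta^0)$ be the set of $f\in\F$ whose parameter is within $(\log n)^{-2}$ of $\theta^0$ in each coordinate. This radius is much larger than $r_n$, and no further restriction is placed on the $g_{pq}$.

\begin{theorem}\label{t:exact}
Let $\theta^0$ be regular, and compute $\kappa$, $\gamma$ and $r_n$ at $\theta^0$. Then $0<\kappa<\infty$, and the following hold.
\begin{itemize}
\item[(i)] For $z>0$ there are numbers $\kappa_N(z)$ decreasing to $\kappa z^\gamma$ as $N\to\infty$ such that, for each large $N$, $\hat h/r_n\to\kappa_N(z)$ in probability uniformly over $\F_n(\theta^0)$, and
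\[
\limsup_{n\to\infty}\sup_{f\in\F_n(\theta^0)}\max_\pm P_f\big(\pm\{\hat\ell-\ell(\alpha)\}\ge\hat h\big)\le\Phi(-z).
\]
\item[(ii)] For every $t>0$, with the infimum taken over all estimators,
\[
\lim_{n\to\infty}\inf_T\sup_{f\in\F_n(\theta^0)}\max_\pm P_f\big(\pm\{T-\ell(\alpha)\}\ge tr_n\big)=\Phi\big(-(t/\kappa)^{1/\gamma}\big).
\]
\end{itemize}
\end{theorem}

In particular, a fixed-length interval that misses on either side with probability at most $\Phi(-z)$ must have half-length at least $\{\kappa z^\gamma-o(1)\}r_n$. The intervals \eqref{e:onestep} approach this bound without using $\theta^0$.

The following examples are verified in Appendix~\ref{a:ci}.

\begin{example}[The cost of sampling]\label{x:two}
Let $m=2$, $\ell(\alpha)=\alpha_{12}$ and $\delta_{12}>0$. Then
\begin{equation}\label{e:kappa2}
\kappa=L^{1-\gamma}\Big(\frac{\pi}{\rho_{12}^2\mathsf J}\Big)^{\gamma/2},\qquad
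\mathsf J=\inf_{c,a}\int u^{2\delta_{12}}\big(|c-\log u+au^{1+\alpha_{12}}|-u^\varpi\big)_+^2du,
\end{equation}
where $a$ is restricted to $0$ unless $(1,2)\in\Eal$. If $\varpi<1+\alpha_{12}$, the two schemes have the same constant. If $\varpi>1+\alpha_{12}$, the constant is strictly larger in scheme (D).
\end{example}

\begin{example}[The gain from a third component]\label{x:three}
Let $m=3$, $\ell(\alpha)=\alpha_{12}$ and $0=\delta_{13}<\delta_{12}<\delta_{23}$. Then \eqref{e:kappa2} holds with $\rho_{12}^2$ replaced by $\rho_{12}^2/(1-\rho_{13}^2)$. The cross-periodogram $I_{23}$ carries almost no signal at the relevant frequencies, but it shares part of the noise of $I_{12}$. Using it is equivalent to multiplying the sample size by $1/(1-\rho_{13}^2)$. Estimators that use only the two components concerned, such as those of \cite{WDCA,SH}, can therefore be arbitrarily inefficient.
\end{example}

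\section{Statistical test for fractal connectivity}\label{s:test}

\subsection{Procedure}

To test $H_0:\delta_{12}=0$ at level $\Phi(-z_0)$, compute \eqref{e:onestep} for $\ell(\alpha)=\delta_{12}$. Since $\delta_{12}$ cannot be negative, we use the one-sided rule
\[
\phi_n^{z,N}=1\big\{\hat\ell\ge\big(\hat\Bi(\hat K)+z_0\hat\Va(\hat K)^{1/2}\big)\hat b^\varpi\big\}.
\]

\subsection{Level and power}

Let $\theta^0$ be regular with $\delta_{12}^0=0$. Then $\gamma=2\varpi/(1+2\varpi)$ and $r_n=n^{-\varpi/(1+2\varpi)}$. For a test $\phi$, define
\begin{align*}
\operatorname{size}_n(\phi)&=\sup\{\E_f\phi:\ f\in\F_n(\theta^0),\ \delta_{12}=0\},\\
\operatorname{power}_n(\phi,t)&=\inf\{\E_f\phi:\ f\in\F_n(\theta^0),\ \delta_{12}\ge tr_n\},
\end{align*}
and let
\[
\Pi(t)=\Phi\big(2\{t/(2\kappa)\}^{1/\gamma}-z_0\big).
\]

\begin{theorem}\label{t:test}
Let $t>0$.
\begin{itemize}
\item[(i)] If $\limsup_n\operatorname{size}_n(\phi_n)\le\Phi(-z_0)$, then $\limsup_n\operatorname{power}_n(\phi_n,t)\le\Pi(t)$.
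\item[(ii)] For each $z>0$ and each large $N$, $\limsup_n\operatorname{size}_n(\phi_n^{z,N})\le\Phi(-z_0)$. If also $2\kappa_N(z)\le t$, then $\liminf_n\operatorname{power}_n(\phi_n^{z,N},t)\ge\Phi(2z-z_0)$.
\end{itemize}
Consequently, the asymptotic maximin power is $\Pi(t)$.
\end{theorem}

\section{Conclusion}

The minimax rate for a cross-exponent of HfBm is \eqref{e:new}, and the coherence threshold \eqref{e:bhat} attains it from discrete data. At regular parameters, a single convex program gives the shortest equal-tailed confidence intervals of fixed length and the best guaranteed power for testing fractal connectivity.

The procedures take $\varpi$ as given, and those of Sections~\ref{s:ci} and~\ref{s:test} also use $L$. We have not studied adaptation to these constants. The exact results are local, concern tail probabilities, and leave out the boundary case $\varpi=1+\alpha_{pq}$ in scheme (D). Finite sample performance remains to be assessed.

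\begin{thebibliography}{99}
\bibitem{ABMB} S. Achard, D. S. Bassett, A. Meyer-Lindenberg and E. Bullmore. Fractal connectivity of long-memory networks. \emph{Phys. Rev. E} 77 (2008), 036104.
\bibitem{AG} S. Achard and I. Gannaz. Multivariate wavelet Whittle estimation in long-range dependence. \emph{J. Time Ser. Anal.} 37 (2016), 476--512.
\bibitem{AK} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica} 86 (2018), 655--683.
\bibitem{BKP} C. Baek, S. Kechagias and V. Pipiras. Asymptotics of bivariate local Whittle estimators with applications to fractal connectivity. \emph{J. Statist. Plann. Inference} 205 (2020), 245--268.
\bibitem{Don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{Gan} I. Gannaz. Asymptotic normality of wavelet covariances and multivariate wavelet Whittle estimators. \emph{Stochastic Process. Appl.} 155 (2023), 485--534.
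\bibitem{GRS} L. Giraitis, P. M. Robinson and A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.} 18 (1997), 49--60.
\bibitem{HW} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12 (1984), 1079--1084.
\bibitem{Kri} L. Kristoufek. Spectrum-based estimators of the bivariate Hurst exponent. \emph{Phys. Rev. E} 90 (2014), 062802.
\bibitem{MNT} A. M\'at\'e, P. Nevai and V. Totik. Szeg\H{o}'s extremum problem on the unit circle. \emph{Ann. of Math.} 134 (1991), 433--453.
\bibitem{MRT} E. Moulines, F. Roueff and M. S. Taqqu. On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. \emph{J. Time Ser. Anal.} 28 (2007), 155--187.
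\bibitem{Rob} P. M. Robinson. Semiparametric analysis of long-memory time series. \emph{Ann. Statist.} 22 (1994), 515--539.
\bibitem{RH} P. M. Robinson and M. Henry. Higher-order kernel semiparametric M-estimation of long memory. \emph{J. Econometrics} 114 (2003), 1--27.
\bibitem{SH} R. J. Sela and C. M. Hurvich. The averaged periodogram estimator for a power law in coherency. \emph{J. Time Ser. Anal.} 33 (2012), 340--363.
\bibitem{WDCA} H. Wendt, G. Didier, S. Combrexelle and P. Abry. Multivariate Hadamard self-similarity: testing fractal connectivity. \emph{Physica D} 356--357 (2017), 1--36. arXiv:1701.04366.
\end{thebibliography}

\appendix

\bigskip
\noindent\textbf{Appendix: proofs}
\medskip

Appendices~\ref{a:est}, \ref{a:ci} and~\ref{a:test} correspond to Sections~\ref{s:est}, \ref{s:ci} and~\ref{s:test}. Constants $C$ may vary between occurrences and never depend on $n$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$. We fix a smooth function $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. We will often use the identity
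\begin{equation}\label{e:dil}
\xi^{\tau b}_{pq}(k)=\xi^b_{pq}\big(\tau^{-1/2}k(\cdot/\tau)\big).
\end{equation}

\section{Section \ref{s:est}}\label{a:est}

\subsection{Proof of Proposition~\ref{p:per}}

In scheme (C), let $\Omega=\R$, $\mathsf D_n(x)=\int_0^ne^{-itx}dt$ and $f^\circ=f$. In scheme (D), let $\Omega$ be the circle $(-\pi,\pi]$, let $\mathsf D_n(x)=\sum_{t=1}^ne^{-itx}$, and let $f^\circ$ be the spectral density of the increments. In the latter case,
\begin{equation}\label{e:alias}
\mathsf s(x)f^\circ_{pq}(x)=x^2\sum_{j\in\mathbb Z}\frac{f_{pq}(x+2\pi j)}{(x+2\pi j)^2}=f_{pq}(x)+\sigma_{pq}x^2\{A_{pq}+O(x^2)\}.
\end{equation}
Indeed, by \eqref{e:g2}, the function $\sum_{j\ne0}|x+2\pi j|^{-1-\alpha_{pq}}g_{pq}(x+2\pi j)$ is even on $[-\pi,\pi]$ and uniformly bounded with its first two derivatives. In both schemes, $|f^\circ_{pq}(y)|\le C|\sigma_{pq}||y|^{1-\alpha_{pq}}$ and $|\mathsf D_n(y)|\le C/|y|$ on $\Omega$, and
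\[
\E Z(x)Z(x')^*=\int_\Omega\mathsf D_n(x-y)\overline{\mathsf D_n(x'-y)}f^\circ(y)\,dy .
\]
The Fej\'er kernel $\mathsf F_n=|\mathsf D_n|^2/(2\pi n)$ is an even probability density on $\Omega$, bounded by $C/(ny^2)$.

(i) Put $h(x)=k(x/b)\mathsf s(x)$. Then $\int k(u)\E I_{pq}(bu)\,du=b^{-1}\int_\Omega(\mathsf F_n*h)f^\circ_{pq}$. Since
\[
|h(y+x)+h(y-x)-2h(y)|\le C\|k\|_{C^2}\min(1,x^2/b^2),
\]
we have $|\mathsf F_n*h-h|\le C\|k\|_{C^2}/(nb)$. If $|y|\ge2b\max J$, then $h(y)=0$ and $|\mathsf F_n*h(y)|\le C\|k\|_\infty b/(ny^2)$. Therefore
\[
\frac1b\int_\Omega|\mathsf F_n*h-h|\,|f^\circ_{pq}|\le\frac{C\|k\|_{C^2}}{nb}|\sigma_{pq}|b^{1-\alpha_{pq}}\int\frac{u^{1-\alpha_{pq}}}{1+u^2}\,du .
\]
The last integral is bounded on $[\al,\au]$. Evaluating $b^{-1}\int hf^\circ_{pq}$, by means of \eqref{e:alias} in scheme (D), gives (i).

(ii) Let $\Omega_b=\{x:|x|/b\in J\}$, and define $\Omega_b'$ in the same way from $[\frac12\min J,2\max J]$. Write $1_b$ and $1_b'$ for multiplication by their indicators. Let $P$ be the orthogonal projection with kernel $\mathsf D_n(x-y)/(2\pi)$. We work in the real Hilbert space of $h\in L^2(\Omega;\mathbb C^m)$ with $h(-x)=\overline{h(x)}$. The Gaussian element $Y=(2\pi)^{-1}1_b\Lambda(b)^{-1}Z$ has covariance operator
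\[
\Gamma=1_bPf_bP1_b,\qquad f_b=\Lambda(b)^{-1}f^\circ\Lambda(b)^{-1}.
\]
Split $f_b$ according to whether $y\in\Omega_b'$, which gives $\Gamma=\Gamma'+\Gamma''$ with both terms positive. The function $f_b$ is uniformly bounded on $\Omega_b'$, and $\|1_bP\|_\HS^2\le Cnb$. So $\|\Gamma'\|\le C$ and $\tr\Gamma'\le Cnb$. A point $y\notin\Omega_b'$ is at distance at least $(b+|y|)/C$ from $\Omega_b$, whence
\[
\tr\Gamma''\le Cb\sum_p\int_\R\frac{|y/b|^{1-\alpha_{pp}}}{(b+|y|)^2}\,dy\le C .
\]
Thus
\begin{equation}\label{e:Gamma}
\|\Gamma\|\le C,\qquad\tr\Gamma\le Cnb .
\end{equation}

For a bounded symmetric matrix function $K$ supported in $J$, put $\xi^b(K)=\sum_{p,q}\xi^b_{pq}(K_{pq})$. With $\Lambda_b(x)=\Lambda(b)^{-1}\Lambda(x)$ and $Q(x)=\mathsf s(x)\Lambda_b(x)^{-1}K(|x|/b)\Lambda_b(x)^{-1}$, we have
\begin{equation}\label{e:quad}
\xi^b(K)=\frac{\pi}{\sqrt{nb}}\big(\langle Y,QY\rangle-\E\langle Y,QY\rangle\big),\qquad\E\xi^b(K)^2=\frac{2\pi^2}{nb}\tr\{(Q\Gamma)^2\}.
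\end{equation}
Since $\tr\{(Q\Gamma)^2\}\le\|Q\|^2\|\Gamma\|\tr\Gamma$, we get
\begin{equation}\label{e:sup}
\E\xi^b_{pq}(k)^2\le C\|k\|_\infty^2 .
\end{equation}
For $k\in C^1$ we can write $\xi^b_{pq}(k)=\int_Jk'(v)\,\xi^b_{pq}(1_{[v,\max J]})\,dv$. The Cauchy--Schwarz inequality and \eqref{e:sup} now give (ii).

(iii) By passing to subsequences, we may assume that the $k_i$ converge uniformly, that the matrices $R(b_i)$ converge, and that the ratios $b_i/b_j$ converge in $[0,\infty]$. Group the comparable bandwidths, enlarging $J$ if necessary. By \eqref{e:dil} and \eqref{e:sup}, any linear combination of the variables has the form $\sum_j\xi^{b_j}(K_j)+o_{L^2}(1)$. Here the $K_j$ are fixed and continuous, and the ratios of the remaining bandwidths tend to $0$ or $\infty$.

Consider one term, and let $R_\infty=\lim R(b)$. For $u$ in a compact subset of $(0,\infty)$, we have $b^\delta|u^\delta-1|\le C\delta b^\delta\le C/\log(1/b)$. Hence $R(x)=R_\infty+o(1)$ and $f_b=\mathsf S+o(1)$ uniformly on $\Omega_b'$, where $\mathsf S=\Lambda_bR_\infty\Lambda_b$. On that set $\mathsf S$ is bounded and has Lipschitz constant $C/b$, so
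\[
\|1_b(P\mathsf S1_b'-\mathsf SP)\|_\HS^2\le C\int_{\Omega_b}\int_\Omega|\mathsf D_n(x-y)|^2\|\mathsf S(y)1_{\Omega_b'}(y)-\mathsf S(x)\|^2dy\,dx\le C .
\]
It follows that $\|\Gamma-1_b\mathsf SP1_b\|_\HS=o(\sqrt{nb})$. Consequently,
\begin{align*}
\tr\{(Q\Gamma)^2\}&=\frac n{2\pi}\iint\tr\{(Q\mathsf S)(x)(Q\mathsf S)(y)\}\mathsf F_n(x-y)\,dx\,dy+o(nb)\\
&=\frac{nb}\pi\int\tr\{(KR_\infty)^2\}\,du+o(nb),
\end{align*}
because $b\mathsf F_n(b\,\cdot)$ is an approximate identity. So $\E\xi^b(K)^2\to2\pi\int\tr\{(KR_\infty)^2\}du$.

Finally, write the elements $Y$ of the different groups as $\mathsf T_jW$, for a single white noise $W$. By \eqref{e:Gamma}, $\|\mathsf T_j\|\le C$ and $\|\mathsf T_j\|_\HS^2\le Cnb_j$. The covariance of two different groups is bounded in absolute value by
\[
\frac{C\|\mathsf T_i\mathsf T_j^*\|_\HS^2}{n\sqrt{b_ib_j}}\le\frac{C\min(b_i,b_j)}{\sqrt{b_ib_j}}\to0 .
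\]
These limits agree with \eqref{e:Sigma}. By \eqref{e:quad}, the sum over the groups is a centered quadratic form in $W$ whose operator norm tends to zero. After diagonalization, Lyapunov's theorem gives the normal limit. \qed

\subsection{Proof of Theorem~\ref{t:clt}}

Fix $(p,q)\in\mathcal E$ and omit these subscripts. Since $r\to0$ and $\lambda_n\le1$, we have $b\to0$. For large $n$, $\underline b\le b$ and $n\underline b\ge(\nu_*r)^{-2}\to\infty$. Note also that
\begin{equation}\label{e:r}
r^{-1}=\nu|\rho|b^\delta\sqrt{nb},\qquad b^\varpi\le r,\qquad(nb)^{-1}=O(r^2).
\end{equation}

\emph{Step 1: the bandwidth.} By Proposition~\ref{p:per}(i), uniformly in $y\in[\underline b,2b]$,
\[
\frac{S_{pq}(y)}{\Lambda_{pp}(y)\Lambda_{qq}(y)}=\rho y^\delta\mu(\alpha)\{1+o(1)\}+\frac{\Xi(y)}{\sqrt{ny}},\qquad\Xi(y):=\xi^y_{pq}(\psi u^{1-\alpha-\delta}).
\]
By \eqref{e:dil} and Proposition~\ref{p:per}(ii), the supremum of $\Xi(y)^2$ over any octave $[y_0,2y_0]$ in this range has bounded expectation. Summing over octaves gives
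\[
\E\sup_y\frac{\Xi(y)^2}{ny}\le\frac C{n\underline b}\to0,\qquad\E\sup_y\frac{y^{2\varpi}\Xi(y)^2}{\lambda_n^2}\le Cr^2\to0 .
\]
The first bound also applies to the entries $(p,p)$ and $(q,q)$. It shows that $S_{pp}(y)/\Lambda_{pp}(y)^2=\mu(\alpha_{pp})+o_P(1)$ uniformly, and likewise for $q$. With the second bound we obtain
\[
\sup_{\underline b\le y\le2b}\Big|\frac{\sqrt{ny}\,y^\varpi|S_{pq}(y)|}{\lambda_n|S_{pp}(y)S_{qq}(y)|^{1/2}}-\Big(\frac yb\Big)^{1/2+\varpi+\delta}\Big|=o_P(1).
\]
Hence $\hat\tau:=\hat b/b\to1$ in probability.

\emph{Step 2: linearization.} Let $h\in C^2$ be supported in $[1/4,4]$, with $\int hu^{1+\alpha}du=0$. By Proposition~\ref{p:per}(i), \eqref{e:r} and the inequality $\varpi<3+\al$,
\begin{equation}\label{e:L}
\begin{split}
\mathcal L(h)&:=\int\frac{h(u)I_{pq}(bu)}{\sigma_{pq}(bu)^{1-\alpha}}\,du\\
&=\int h(u)g(bu)\,du+r\sgn(\rho)\nu\,\xi^b_{pq}(hu^{-\delta})+o(r)\|h\|_{C^2}.
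\end{split}
\end{equation}
By \eqref{e:g1} and Proposition~\ref{p:per}(ii), $\mathcal L(h)=\int h+O_P(r)\|h\|_{C^2}$, simultaneously for all such $h$.

Let $v^\tau(u)=\tau^{-1}v(u/\tau)$. Then $\int v^\tau=1$, $\int v^\tau u^{1+\alpha}=0$ and $S_{pq}(\tau b)=\sigma_{pq}\mu(\alpha)(\tau b)^{1-\alpha}\mathcal L(v^\tau)$. Since $\tau\mapsto v^\tau$ is continuous in $C^2$,
\[
\hat\alpha-\alpha=\log_2\Big|\frac{\mathcal L(v^{\hat\tau/2})}{\mathcal L(v^{\hat\tau})}\Big|=\frac{\mathcal L(v^{\hat\tau/2}-v^{\hat\tau})}{\log2}+O_P(r^2)=\mathcal L(w)+o_P(r).
\]
As $\int w=0$, formula \eqref{e:L} gives
\[
\frac{\hat\alpha-\alpha}r=\beta+\xi^b_{pq}(k)+o_P(1),\qquad\beta:=\frac1r\int w(u)\{g(bu)-1\}\,du .
\]
The bound on $\beta$ follows from \eqref{e:g1}, and the joint limit from Proposition~\ref{p:per}(iii). \qed

\medskip
The same computation gives $\hat\sigma_{pq}/\sigma_{pq}=\mathcal L(v^{\hat\tau})\hat b^{\hat\alpha-\alpha}\mu(\alpha)/\mu(\hat\alpha)$. Therefore
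\begin{equation}\label{e:sig}
\hat\sigma_{pq}/\sigma_{pq}\to1\text{ in probability if }r_{pq}\log b_{pq}\to0 .
\end{equation}

\subsection{The information in a continuous path}

Fix a smooth, even, positive function $g_0$ that equals $1$ on $[-1,1]$, is proportional to $x^{-2}$ for large $|x|$, and is bounded by $1$ together with its first two derivatives. For some $\varepsilon'\in(\varepsilon,1]$, let $\chi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-\varepsilon,\varepsilon]$ and to $0$ outside $[-\varepsilon',\varepsilon']$. The \emph{reference density} with parameter $\theta$ is
\begin{equation}\label{e:ref}
f^0=g_0\,\Lambda\mathsf C\Lambda,\qquad\mathsf C(x)=\{1-\chi(x)\}\Id+\chi(x)R(x).
\end{equation}
Thus $g_{pp}=g_0$, and $g_{pq}=\chi$ for $p\ne q$. Define
\[
\mathsf k_n(x)=\sup\Big\{F(x)^*f^0(x)F(x):\ \int_\R F^*f^0F=1\Big\},
\]
where $F(x)=\int_0^nh(t)e^{itx}dt$ and $h$ ranges over the $\mathbb C^m$-valued step functions. Up to the weight, this is a reciprocal Christoffel function. We bound it by multiplying by a peak function, a classical device for orthogonal polynomials (cf.\ \cite{MNT}).

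\begin{lemma}\label{l:info}
Suppose that $f^0\in\F$ has the form \eqref{e:ref}, with $\mathsf C\succeq\eta\,\Id$ for a fixed $\eta>0$. Its parameter may depend on $n$.
\begin{itemize}
\item[(i)] Take the observations at finitely many times in $(0,n]$, and transform them linearly so that their covariance under $f^0$ is $\Id$. Let $\Id+G$ be their covariance under another spectral density $f$, and let $H=(f^0)^{-1/2}(f-f^0)(f^0)^{-1/2}$. Then
\[
\|G\|_\HS^2\le\int_\R\mathsf k_n\tr H^2,\qquad\|G\|^4\le\int_\R\mathsf k_n\|H\|^4 .
\]
\item[(ii)] If $nb\ge1$ and $0<|bu|\le1$, then $\mathsf k_n(bu)\le Cn(1+|u|^{-\au/2})$.
\item[(iii)] If $b\to0$ and $nb\to\infty$, then $\limsup_n\mathsf k_n(bu)/n\le1/(2\pi)$ for each $u\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The transformed observations correspond to functions $F_j$ as above such that the $(f^0)^{1/2}F_j$ are orthonormal, and $G_{ij}=\int F_i^*(f-f^0)F_j$. Let $\mathsf T_x$ be the matrix with columns $f^0(x)^{1/2}F_j(x)$. Then $\|\mathsf T_x\|^2\le\mathsf k_n(x)$, and Bessel's inequality gives $\|G\|_\HS^2\le\int\|H(x)\mathsf T_x\|_\HS^2dx$. This proves the first bound. For some normalized $F$, we have $\|G\|\le\int\|H\|F^*f^0F$. The second bound follows from Jensen's inequality, since $F^*f^0F$ is a probability density bounded by $\mathsf k_n$.

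(ii) and (iii). Let $\Upsilon$ be the characteristic function of a smooth probability density supported in $[0,1]$. It decays faster than any power. For $0<|x|\le1$, $\iota\in(0,1]$ and a normalized $F$, put
\[
U(y)=yF(y)\Upsilon(\iota n(y-x)).
\]
This is the Fourier transform of an $L^2$ function supported in $[0,(1+\iota)n]$. By the Cauchy--Schwarz inequality and Plancherel's identity, $|QU(x)|^2\le\frac{(1+\iota)n}{2\pi}\int|QU|^2$ for every constant matrix $Q$. Taking $Q=f^0(x)^{1/2}/|x|$ yields
\begin{equation}\label{e:peak}
\mathsf k_n(x)\le\frac{(1+\iota)n}{2\pi}\sup_{y\neq0}|\Upsilon(\iota n(y-x))|^2\,\mathsf w(x,y),
\end{equation}
where $\mathsf w(x,y)$ is the least number with $x^{-2}f^0(x)\preceq\mathsf w(x,y)\,y^{-2}f^0(y)$. Since $\eta\,\Id\preceq\mathsf C\preceq m\,\Id$,
\[
\mathsf w(x,y)\le C(1+y^2)\max_p|y/x|^{1+\alpha_{pp}}\le C(1+|y-x|/|x|)^5 .
\]
If $|x|\ge1/n$, this is at most $C(1+n|y-x|)^5$, and \eqref{e:peak} with $\iota=1$ gives $\mathsf k_n(x)\le Cn$.

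Let $x=bu$ be as in (iii). For $n|y-x|\le(n|x|)^{1/2}$, we have $y/x\to1$, and so $\mathsf w(x,y)\to1$, uniformly. For the other $y$, the product in \eqref{e:peak} tends uniformly to zero. Letting $\iota\downarrow0$ proves (iii).

It remains to consider $|x|\le1/n$. Take $\iota=1$. Since $U(0)=0$, each coordinate satisfies
\[
|F_p(x)|^2\le\sup|U_p'|^2\le Cn^3\int|U_p|^2 .
\]
Moreover, $\int f^0_{pp}|F_p|^2\le1/\eta$. Hence
\[
\sigma_p^2\int|U_p|^2\le C\sup_y|y|^{1+\alpha_{pp}}(1+y^2)|\Upsilon(n(y-x))|^2\le Cn^{-1-\alpha_{pp}} .
\]
Therefore $\mathsf k_n(x)\le Cn\sum_p(n|x|)^{1-\alpha_{pp}}\le Cn(n|x|)^{-\au/2}$, because $1-\alpha_{pp}\ge-\au/2$. As $nb\ge1$, this completes (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

Let $f^0$ be the reference density with parameter $\theta$ and $\varepsilon'=1$. Diagonal dominance gives $\mathsf C\succeq\eta\,\Id$. Put $b=\mathsf r^{1/\varpi}\in[1/n,1]$ and $u=|x|/b$. For a small constant $s>0$, define $f^1$ by multiplying the entries $(1,2)$ and $(2,1)$ of $f^0$ by $\exp\{sb^\varpi\zeta(u)\log u\}$. This factor lies in $(0,1]$, so $f^1$ is positive definite. Its parameters are
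\[
\alpha^1_{12}=\alpha_{12}-sb^\varpi,\qquad\rho^1_{12}=\rho_{12}b^{-sb^\varpi},\qquad g^1_{12}(x)=\chi(x)\exp\{-sb^\varpi(1-\zeta(u))\log u\}.
\]
The last exponent is at most $s\log2$, and its modulus is at most $Cs|x|^\varpi$. Also $b^\varpi\log(1/b)\le C$. So $f^1\in\F$ once $s$ is small, depending only on $\eta$ and the class. The product $\rho_{12}b^{\delta_{12}}$ is the same for $f^0$ and $f^1$, and hence so is $\mathsf r$.

In Lemma~\ref{l:info}, $H=0$ for $u>1$, and $\tr H^2\le Cs^2\rho_{12}^2b^{2\delta_{12}+2\varpi}\log^2u$ for $u\le1$. Thus
\[
\|G\|_\HS^2\le Cs^2n\rho_{12}^2b^{1+2\varpi+2\delta_{12}}\int_0^1(1+u^{-\au/2})\log^2u\,du\le Cs^2 .
\]
When $\|G\|\le1/2$, the Kullback--Leibler divergence of $\mathcal N(0,\Id+G)$ from $\mathcal N(0,\Id)$ is at most $\|G\|_\HS^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $s$. This holds for every finite set of times, and therefore for the whole path. The events $\{|T-\alpha_{12}(f^i)|<s\mathsf r/2\}$, $i=0,1$, are disjoint, so the claim holds with $c=s/2$. \qed

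\section{Section \ref{s:ci}}\label{a:ci}

\subsection{The dual problem}

In this subsection, all parameters are those of a fixed regular point. Let $\mathcal D(t)$ be the set of symmetric matrix functions $D\in L^2(0,\infty)$ such that $D_{pq}=0$ on $E_+$ and, on $E_0$,
\begin{equation}\label{e:D}
D_{pq}=\rho_{pq}u^d\Delta_{pq},\qquad\Delta_{pq}(u)=c_{pq}-e_{pq}\log u+a_{pq}u^{1+\alpha_{pq}}+\omega_{pq}(u).
\end{equation}
Here $c$, $e$, $a$ and $\omega$ are symmetric, $|\omega_{pq}(u)|\le Lu^\varpi$, $a_{pq}=0$ off $\Eal$, and $\sum_{E_0}\ell_{pq}e_{pq}=t$. The entries on $E_-$ are unrestricted. Put
\[
\|D\|_*^2=\frac1{2\pi}\int\tr\{(R^{-1}D(u))^2\}\,du .
\]

\begin{lemma}\label{l:dual}
We have $0<\kappa<\infty$ and, for $z>0$,
\[
\kappa z^\gamma=\inf_{\K}(\Bi+z\Va^{1/2})=\max\{t:\ \|D\|_*\le z\text{ for some }D\in\mathcal D(t)\}.
\]
If $0<t<\kappa z^\gamma$, there is a smooth $D\in\mathcal D(t)$ with $\|D\|_*\le z$ and the following properties: $D=0$ on some interval $[u_1,\infty)$ with $u_1\geq1$; the $\omega_{pq}$ and the entries on $E_-$ vanish near $0$; and $|\omega_{pq}|\le L'u^\varpi$ for some $L'<L$.
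\end{lemma}

\begin{proof}
The functions against which $K_{pq}$ is integrated in \eqref{e:mom} are linearly independent. So $\K\ne\emptyset$ and $\kappa<\infty$. Choose $(p,q)\in E_0$ with $\ell_{pq}\ne0$. Splitting the second integral of \eqref{e:mom} at $u=1$ gives $|\ell_{pq}|\le C\{\Va(K)^{1/2}+\Bi(K)\}$, so $\kappa>0$. The map $K\mapsto\tau^{-1-d}K(\cdot/\tau)$ is a bijection of $\K$. It multiplies $\Bi$ by $\tau^\varpi$ and $\Va^{1/2}$ by $\tau^{-d-1/2}$. Taking $\tau^\varpi=z^\gamma$ proves the first equality.

For $K\in\K$ and $D\in\mathcal D(t)$,
\[
t=\int\tr(KD)\,du-\sum_{E_0}\rho_{pq}\int K_{pq}u^d\omega_{pq}\,du\le\|D\|_*\Va(K)^{1/2}+\Bi(K).
\]
This gives one half of the second equality. For the other half, consider the linear space of kernels that satisfy the conditions defining $\K$ with $\ell$ replaced by $s\ell$, for some real $s=s(K)$. On this space, the linear form $\kappa z^\gamma s(K)$ is dominated by $\Bi+z\Va^{1/2}$. Embed the space diagonally in the direct sum of the weighted $L^1$ and $L^2$ spaces defined by these two seminorms. The Hahn--Banach and Riesz theorems give symmetric $\omega$ and $D$, with $|\omega_{pq}|\le Lu^\varpi$ and $\|D\|_*\le z$, such that
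\[
\kappa z^\gamma s(K)=\int\tr(KD)\,du-\sum_{E_0}\rho_{pq}\int K_{pq}u^d\omega_{pq}\,du .
\]
The right side vanishes whenever all the integrals in \eqref{e:mom} vanish. Hence, for $(p,q)\notin E_-$,
\[
D_{pq}-1_{E_0}(p,q)\rho_{pq}u^d\omega_{pq}=\rho_{pq}u^{\delta_{pq}}(c_{pq}-e_{pq}\log u+a_{pq}u^{1+\alpha_{pq}})
\]
for some constants, with $a_{pq}=0$ off $\Eal$. On $E_+$, square integrability at infinity forces $D_{pq}=0$. Taking $K\in\K$ gives $\sum_{E_0}\ell_{pq}e_{pq}=\kappa z^\gamma$. Thus $D\in\mathcal D(\kappa z^\gamma)$.

For the last claim, multiply this $D$ by $\vartheta=t/(\kappa z^\gamma)<1$ and put $L'=\vartheta L$. As $1+\alpha_{pq}<\varpi$ on $\Eal$, the function $-(c_{pq}-e_{pq}\log u+a_{pq}u^{1+\alpha_{pq}})$ has modulus at most $L'u^\varpi$ for large $u$. Replace $\omega_{pq}$ by this function near infinity and by $0$ near the origin. In between, mollify $\omega_{pq}/u^\varpi$, and join the pieces by a partition of unity. Approximate the entries on $E_-$ by functions in $C_c^\infty(0,\infty)$. These changes preserve the bound $L'u^\varpi$, and they can be made arbitrarily small in $L^2$.
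\end{proof}

\begin{proof}[Verification of Examples~\ref{x:two} and~\ref{x:three}]
In both cases $E_0=\{(1,2),(2,1)\}$, and the block structure of $R$ shows that it is optimal to take $D=0$ on $E_-$. Then $\pi\|D\|_*^2$ equals $\int D_{12}^2$ in the first example, and $(1-\rho_{13}^2)^{-1}\int D_{12}^2$ in the second. Minimize over $\omega_{12}$ pointwise and rescale $u$ by $(t/L)^{1/\varpi}$. This gives
\[
\inf_{\mathcal D(t)}\int D_{12}^2\,du=\rho_{12}^2\,\mathsf J\,t^2(t/L)^{(1+2d)/\varpi}.
\]
Both formulas for $\kappa$ now follow from Lemma~\ref{l:dual}.

For the strict inequality, let $c$ minimize the integral in \eqref{e:kappa2} with $a=0$. Such a $c$ exists, since the integral tends to infinity as $|c|\to\infty$. The function
\[
w(u)=u^{2d}\sgn(c-\log u)\big(|c-\log u|-u^\varpi\big)_+
\]
then has integral zero. It is not identically zero, and $w(u)(e^c-u)\ge0$. If $1+\alpha_{12}<\varpi$, the integrand in \eqref{e:kappa2} vanishes outside a fixed bounded set for $|a|\le1$. The derivative of the integral at $a=0$ is therefore $2\int w(u)\{u^{1+\alpha_{12}}-e^{c(1+\alpha_{12})}\}du<0$. So $\mathsf J$ is strictly smaller in scheme (D).
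\end{proof}

\subsection{Proof of Theorem~\ref{t:exact}(i)}

From now on, $b=n^{-1/(1+2\varpi+2d)}$, with $d$ computed at $\theta^0$. Thus
\[
r_n=b^\varpi=b^{-d}(nb)^{-1/2}.
\]

\emph{Step 1: the kernel.} By Weierstrass's theorem, each function in $C_c^\infty(0,\infty)$ is a uniform limit of elements of $\bigcup_N\mathcal V_N$ supported in a common compact set. The constraints \eqref{e:mom} at $\theta^0$ therefore have full rank on some $\mathcal V_{N_0}$. An approximation of a kernel in $\K$ can be corrected within $\mathcal V_{N_0}$ so that it satisfies the constraints exactly. Hence the minimum $\kappa_N(z)$ of $\Bi+z\Va^{1/2}$ over the kernels in $\K$ with entries in $\mathcal V_N$ decreases to $\kappa z^\gamma$.

Fix $N\ge N_0$. The minimizer $K$ is unique, because $\Va^{1/2}$ is a Euclidean norm and the feasible affine space misses the origin. If the index sets are held fixed, the full-rank constraints and the objective depend continuously on the parameters, and the objective is locally uniformly coercive. So the minimizer depends continuously on the parameters too.

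Take any sequence $f\in\F_n(\theta^0)$. Theorem~\ref{t:clt} and \eqref{e:sig} give $\hat\sigma_{pq}\to\sigma^0_{pq}$ in probability and
\[
\hat\alpha_{pq}-\alpha_{pq}=O_P(r_{pq}),\qquad r_{pq}\asymp n^{-\varpi/(1+2\varpi+2\delta^0_{pq})}.
\]
In particular, $\hat\alpha-\alpha^0=O_P((\log n)^{-2})$. With probability tending to one, the estimated index sets and the zero pattern of $\hat R$ are those of $\theta^0$. Moreover, $\hat b/b\to1$, $\hat b^{\hat d}/b^d\to1$ and $\hat K\to K$ in $C^2$, all in probability. This proves that $\hat h/r_n\to\kappa_N(z)$.

\emph{Step 2: the fluctuation.} In \eqref{e:onestep}, write $I=\E I+(I-\E I)$, where $\E I$ is a deterministic function of the frequency. After a change of variable, the second part contributes $r_n\xi^b(\tilde K)$, where the random kernel $\tilde K$ tends to $K$ in $C^1$ in probability and is supported, with probability tending to one, in a fixed compact set. By Proposition~\ref{p:per}(ii), this is $r_n\{\xi^b(K)+o_P(1)\}$. By Proposition~\ref{p:per}(iii), $\xi^b(K)$ converges in law to $\mathcal N(0,\Va(K))$.

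\emph{Step 3: the mean.} Fix $(p,q)\notin E_-$. Proposition~\ref{p:per}(i) is a deterministic inequality, so we may apply it with bandwidth $\hat b$ and kernel $\hat K_{pq}u^{\hat\alpha_{pq}+\hat\delta_{pq}-1}$. Its aliasing term vanishes on $\Eal$ by the third constraint in \eqref{e:mom}. Off $\Eal$, it vanishes in scheme (C) and is $O_P(b^{1+\alpha^0_{pq}})=o_P(r_n)$ in scheme (D). Hence the contribution of $\E I_{pq}$ to $\hat\ell$ is
\[
\{1+o_P(1)\}\,b^{\delta^0_{pq}-d}\Big\{\hat\rho_{pq}\int\hat K_{pq}u^{\hat\delta_{pq}}u^{\hat\alpha_{pq}-\alpha_{pq}}g_{pq}(\hat bu)\,du+o_P(r_n)\Big\}.
\]
Expand $u^{\hat\alpha_{pq}-\alpha_{pq}}$ and use the first two constraints. The expression in large braces becomes
\[
-\ell_{pq}(\hat\alpha_{pq}-\alpha_{pq})+\rho^0_{pq}\int K_{pq}u^{\delta^0_{pq}}\{g_{pq}(\hat bu)-1\}\,du+O_P(r_{pq}^2)+o_P(r_n).
\]
On $E_0$ we have $r_{pq}\asymp r_n$. The first term then cancels the corresponding error of $\ell(\hat\alpha)$ up to $o_P(r_n)$. By \eqref{e:g1}, the second terms add up to at most $r_n\{\Bi(K)+o_P(1)\}$ in absolute value. On $E_+$ we have $\ell_{pq}=0$, and the whole contribution is $o_P(r_n)$ because
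\[
b^{\delta^0_{pq}-d}\,r_{pq}/r_n\asymp(b/b_{pq})^{\delta^0_{pq}+1/2}\to0 .
\]
On $E_-$, the error $\hat\alpha_{pq}-\alpha_{pq}$ is already $o_P(r_n)$. Altogether,
\begin{equation}\label{e:exp}
\big|r_n^{-1}\{\hat\ell-\ell(\alpha)\}-\xi^b(K)\big|\le\Bi(K)+o_P(1).
\end{equation}
Since $\kappa_N(z)=\Bi(K)+z\Va(K)^{1/2}$, each tail probability is at most $\Phi(-z)+o(1)$. The sequence $f$ was arbitrary, so the conclusions are uniform. \qed

\subsection{A hardest pair of models}

\begin{lemma}\label{l:pair}
Let $0<t<\kappa z^\gamma$. For large $n$ there are $f^\pm\in\F_n(\theta^0)$, with $\ell(\alpha^+)-\ell(\alpha^-)=2tr_n$, such that for all tests $\phi_n$ and all $z_0\in\R$, along any subsequence,
\begin{equation}\label{e:NP}
\limsup\E_{f^-}\phi_n\le\Phi(-z_0)\quad\Longrightarrow\quad\limsup\E_{f^+}\phi_n\le\Phi(2z-z_0).
\end{equation}
If $\ell(\alpha)=\delta_{12}$ and $\delta^0_{12}=0$, one can also arrange that $\delta^-_{12}=0$.
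\end{lemma}

\begin{proof}
\emph{Step 1: the center.} We first move away from the constraints $\delta_{pq}\ge0$. Let $\epsilon_n=(\log n)^{-3}$ and $\alpha'_{pq}=\alpha^0_{pq}-\epsilon_n1\{p\ne q\}$. Write $R^0(x)$ for the matrix \eqref{e:R} at $\theta^0$, and choose $\varepsilon'$ so that it is positive definite on $[0,\varepsilon']$. Let $f^0$ be the reference density with parameter $(\alpha',\sigma^0)$. Its matrix \eqref{e:R} is
\begin{equation}\label{e:convex}
|x|^{\epsilon_n}R^0(x)+(1-|x|^{\epsilon_n})\Id ,
\end{equation}
so $\mathsf C\succeq\eta\,\Id$ for some $\eta>0$ independent of $n$.

\emph{Step 2: the perturbation.} Take the smooth $D\in\mathcal D(t)$ of Lemma~\ref{l:dual}. Extend \eqref{e:D} to the pairs outside $E_0$ by setting $c_{pq}=e_{pq}=a_{pq}=0$ and
\[
\Delta_{pq}=\omega_{pq}=b^{d-\delta^0_{pq}}D_{pq}/(\rho^0_{pq}u^{\delta^0_{pq}}).
\]
This is zero on $E_+$, and on $E_-$ it satisfies $|\omega_{pq}|\le L'u^\varpi$ for large $n$. We now omit the subscripts $pq$ and write $u=|x|/b$. Define, entry by entry,
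\begin{align*}
\tilde f^\pm(x)&=f^0(x)\exp\big[\pm b^\varpi\{\Delta(u)-au^{1+\alpha^0}\zeta(u)\}\big]\pm\tau x^2\zeta(u),\\
f^\pm(x)&=\tilde f^\pm(x)\pm\tau x^2\big\{\tfrac12\chi(x-2\pi)+\tfrac12\chi(x+2\pi)-\chi(x)\big\},
\end{align*}
where $\tau=\sigma^0ab^{\varpi-1-\alpha'}$. Since $a=0$ off $\Eal$, we have $\tau\to0$. In scheme (C), $f^\pm=\tilde f^\pm$. In scheme (D), the $2\pi$-periodization of $(f^\pm-\tilde f^\pm)/x^2$ is zero. In either scheme, then, $f^\pm$ and $\tilde f^\pm$ give the observations the same covariance. Note that $\tilde f^\pm=f^0$ for $|x|\ge u_1b$.

\emph{Step 3: membership in the class.} The behavior of $f^\pm$ near the origin shows that its parameters are
\[
\alpha^\pm=\alpha'\pm b^\varpi e,\qquad\sigma^\pm=\sigma^0\exp\{\pm b^\varpi(c+e\log b)\}.
\]
They lie within $(\log n)^{-2}$ of $\theta^0$ for large $n$, and $\ell(\alpha^\pm)=\ell(\alpha')\pm tr_n$. Let $\upsilon(u)=au^{1+\alpha^0}\{1-\zeta(u)\}$, so that $|\upsilon|\le Cu^\varpi$. For $|x|\le\varepsilon$, direct substitution gives
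\[
g^\pm(x)=\exp\{\pm b^\varpi(\omega+\upsilon)(u)\}\mp b^\varpi\upsilon(u)\,u^{\alpha'-\alpha^0}\exp\{\mp b^\varpi(c-e\log u)\}.
\]
Both $\omega$ and $\upsilon$ vanish near $0$, and $\omega+\upsilon=-(c-e\log u)$ for $u\ge u_1$. So $b^\varpi(\omega+\upsilon)=O(b^\varpi\log n)$. On the support of $\upsilon$, the last two factors are $1+o(1)$. Hence, uniformly in $|x|\le\varepsilon$,
\[
g^\pm(x)-1=\pm b^\varpi\{\omega(u)+o(1)u^\varpi\}.
\]
As $L'<L$, this proves \eqref{e:g1}. On $|x|\ge\varepsilon$, the function $g^\pm$ is $(\sigma^0/\sigma^\pm)|x|^{\pm b^\varpi e}$ times the function $g$ of $f^0$, plus a compactly supported term that tends to zero in $C^2$. In view of the decay of $g_0$, we get $g^\pm-g\to0$ there, uniformly with two derivatives. This proves \eqref{e:g2}, since $M\ge2$.

We next check positive definiteness. For $|x|\ge u_1b$, the matrix $g_0^{-1}\Lambda^{-1}f^\pm\Lambda^{-1}$ is $\mathsf C+o(1)$ uniformly. For $|x|\le u_1b$, standardize $f^\pm$ and $\tilde f^\pm$ by the matrix $\Lambda$ of $(\alpha^\pm,\sigma^\pm)$. The result is $(\rho^0_{pq}|x|^{\delta^\pm_{pq}})+o(1)$, where $\delta^\pm_{pq}=\delta^0_{pq}+\epsilon_n+O(r_n)$ for $p\ne q$. Since
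\begin{equation}\label{e:shift}
\sup_{0<x\le1}|x^{\epsilon_n+s}-x^{\epsilon_n}|\le C|s|/\epsilon_n\qquad\text{for }|s|\le\epsilon_n/2,
\end{equation}
this matrix differs from \eqref{e:convex} by $o(1)$. So $\tilde f^\pm$ are spectral densities, and $f^\pm\in\F_n(\theta^0)$.

\emph{Step 4: the likelihood ratio.} Apply Lemma~\ref{l:info} to $f^0$ and $\tilde f^\pm$, and call the resulting matrices $H^\pm$ and $G^\pm$. For $0<u\le u_1$, the entries of $\sqrt{nb}\,\Lambda^{-1}(\tilde f^\pm-f^0)\Lambda^{-1}$ are
\[
b^{-\varpi-d}\rho^0(bu)^{\delta'}\Big(\exp\big[\pm b^\varpi\{\Delta-au^{1+\alpha^0}\zeta\}\big]-1\pm b^\varpi au^{1+\alpha'}\zeta\Big),
\]
where $\delta'$ is computed from $\alpha'$. Since $b^{\epsilon_n}\to1$, they converge pointwise to the entries of $\pm D(u)$. For any $\iota>0$ they are eventually bounded by $Cu^{-\iota}$, because $|\Delta|\le C(1+|\log u|)$ on this range. Also $\mathsf C(bu)\to R$. Choose $\iota$ with $4\iota+\au/2<1$. Lemma~\ref{l:info} and the reverse Fatou lemma give
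\[
\limsup_n\tfrac12\|G^\pm\|_\HS^2\le\|D\|_*^2\le z^2,\qquad\|G^\pm\|^4\le C/(nb),
\]
uniformly over all finite sets of observation times.

By martingale convergence, we may replace $\phi_n$ by a test that uses finitely many times, changing its two expectations by $o(1)$. Let $\varsigma_j$ be the eigenvalues of
\[
(\Id+G^-)^{-1/2}(G^+-G^-)(\Id+G^-)^{-1/2}.
\]
Then $\max|\varsigma_j|\to0$, and along a further subsequence $\frac12\sum\varsigma_j^2\to s^2$ with $0\le s\le2z$. Under $f^-$, the log-likelihood ratio is
\[
\frac12\sum_j\Big\{\frac{\varsigma_j}{1+\varsigma_j}W_j^2-\log(1+\varsigma_j)\Big\},
\]
with independent standard normal $W_j$. It converges in law to $\mathcal N(-s^2/2,s^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the limiting power at level $\Phi(-z_0)$ is at most $\Phi(s-z_0)$. This proves \eqref{e:NP}.

\emph{Step 5: the last claim.} Take instead $\alpha'_{12}=\alpha'_{21}=\alpha^0_{12}-tr_n$, and leave the other entries as before. Then $\delta^-_{12}=0$ and $\delta^+_{12}=2tr_n$. Only positive definiteness needs a new check. Up to $o(1)$, the entry $(1,2)$ of the matrices to be checked for $f^0$, $f^\pm$ and $\tilde f^\pm$ is now $\rho^0_{12}|x|^s$ with $s\in\{0,tr_n,2tr_n\}$. Let $R'(x)$ be the identity matrix with this number inserted in positions $(1,2)$ and $(2,1)$. By \eqref{e:shift}, the matrices are uniformly within $o(1)$ of
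\[
|x|^{\epsilon_n}R^0(x)+(1-|x|^{\epsilon_n})R'(x).
\]
Since $R'(x)\succeq(1-|\rho^0_{12}|)\Id$ for $|x|\le1$, they are uniformly positive definite.
\end{proof}

\subsection{Proof of Theorem~\ref{t:exact}(ii)}

Let $z_t=(t/\kappa)^{1/\gamma}$. If $0<z<z_t$, then $\kappa_N(z)<t$ for large $N$. Part (i) then bounds the upper limit of the minimax risk by $\Phi(-z)$. Let $z\uparrow z_t$.

Conversely, suppose that some estimators $T$ have risk at most $\Phi(-z_0)$ along a subsequence, where $z_0>z_t$. Choose $z\in(z_t,z_0)$, and take $f^\pm$ from Lemma~\ref{l:pair}. The test
\[
\phi_n=1\big\{T\ge\tfrac12\ell(\alpha^+)+\tfrac12\ell(\alpha^-)\big\}
\]
satisfies $\E_{f^-}\phi_n\le\Phi(-z_0)$ and $\E_{f^+}\phi_n\ge\Phi(z_0)$. By \eqref{e:NP}, $z_0\le2z-z_0$, which is a contradiction. \qed

\section{Section \ref{s:test}}\label{a:test}

\begin{proof}[Proof of Theorem~\ref{t:test}]
Let $z_*=\{t/(2\kappa)\}^{1/\gamma}$.

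(i) For $z>z_*$, apply Lemma~\ref{l:pair} with $t/2$ in place of $t$. It gives $f^\pm$ with $\delta^-_{12}=0$ and $\delta^+_{12}=tr_n$. By \eqref{e:NP}, the upper limit of the power is at most $\Phi(2z-z_0)$. Let $z\downarrow z_*$.

(ii) Let $K$ be as in the proof of Theorem~\ref{t:exact}(i). The critical value divided by $r_n$ tends in probability to $\Bi(K)+z_0\Va(K)^{1/2}$. If $\delta_{12}=0$, then by \eqref{e:exp} a rejection implies
\[
\xi^b(K)\ge z_0\Va(K)^{1/2}+o_P(1),
\]
which proves the bound on the size. If $\delta_{12}\ge tr_n$ and $t\ge2\Bi(K)+2z\Va(K)^{1/2}$, then by \eqref{e:exp} the test rejects as soon as
\[
\xi^b(K)\ge(z_0-2z)\Va(K)^{1/2}+o_P(1),
\]
which proves the bound on the power.

Finally, every $z\in(0,z_*)$ satisfies $2\kappa_N(z)\le t$ for large $N$. The powers in (ii) therefore come arbitrarily close to $\Pi(t)$.
\end{proof}

\end{document}
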